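# Pure states from Boolean convolution powers of a trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be the joint distribution, with respect to the trace, of finitely many bounded self-adjoint generators of a finite factor $\mathcal M\ne\mathbb C$. We ask which von Neumann algebras are generated by the Boolean convolution powers $\varphi^{\uplus t}$. If $\mathcal M$ is amenable or $L^2$-rigid, then for every choice of generators and every $t\neq1$ the state $\varphi^{\uplus t}$ is pure, and different powers are disjoint. This covers the II$_1$ factors which are non-prime or have property $\Gamma$ or (T). The same conclusion holds for generators of the group algebra of a one-ended icc group. For general $\mathcal M$, either all powers with $t\ne1$ are disjoint from $\varphi$, or all of their algebras have $\mathcal M$ as a direct summand. The Boolean Appell polynomials decide between these alternatives, and finite free Fisher information implies the second.

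## 1. Introduction

The Boolean convolution of Speicher and Woroudi [SW97] places every probability measure $\mu$ on the line in a semigroup $\mu^{\uplus t}$, whose Cauchy transforms satisfy
$$\frac1{G_{\mu^{\uplus t}}(z)}=(1-t)z+\frac t{G_\mu(z)}. \tag{1}$$
Passing to $\mu^{\uplus t}$ multiplies the first pair of Jacobi parameters by $t$ and leaves the others alone [BW01]. Anshelevich [Ans09] extended this description to states in several non-commuting variables which have monic orthogonal polynomials, and gave an operator model for their Boolean cumulants. He also pointed out that in several variables the trace property is lost under Boolean convolution.

Our question is how much is lost. *If $\varphi$ is a trace, what von Neumann algebra does $\varphi^{\uplus t}$ generate?*

The closest earlier result is Ricard's computation for the $t$-gaussians [Ric06]. After a change of parameter and a rescaling, these are the Boolean powers of a free semicircular $d$-tuple. For $2\le d<\infty$, the algebra is the free group factor $L(\mathbb F_d)$ if $|t-1|\le d^{-1/2}$, and $L(\mathbb F_d)\oplus B(\ell^2)$ otherwise. With infinitely many generators and $t\neq 1$ one obtains a type I factor [Wys06]. Ricard also treats certain conditionally free products. For related work on free convolution powers and on non-commutative Clark measures, see [AM22] and [JMS22].

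In Ricard's example, a small change in $t$ does not change the algebra. We show that for large classes of factors the opposite happens. Suppose the trace $\varphi$ has finitely many bounded variables, and generates a factor $\mathcal M\neq\mathbb C$ which is amenable or $L^2$-rigid. Then *every* power $\varphi^{\uplus t}$, $t\ne1$, is a pure state, and no two of these states are equivalent (Theorem 1). There are no exceptional values of $t$, and no conditions on the generators. The theorem also applies to generators of the group algebra of a one-ended icc group, and to generators of a factor which, together with the sum of their squares, have singular distributions.

The proof has two parts. An intertwiner between two powers gives an operator whose commutators with the generators have finite rank. An algebraic argument shows that the intertwiner is trivial if certain such commutators have trace zero. In infinite dimensions a finite rank commutator can have non-zero trace, as the unilateral shift shows. The second part rules this out under each of our hypotheses.

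The derivations we use come from the work on dual systems and $L^2$-homology in [Voi98, Shl04, CS05]. Related consequences of $L^2$-rigidity appear in [DI16, CN22], where the algebra of polynomials is required to contain a non-amenability set. We do not need that requirement.

For a general factor we prove a dichotomy, expressed through the Boolean Appell polynomials of [Ans09] (Theorem 2). It implies that the summand $\mathcal M$, which Ricard found for semicircular systems, is present for all $t$ whenever the free Fisher information is finite. We do not determine the complementary summand in that generality.

Section 2 fixes notation. Section 3 treats purity, and Section 4 the dichotomy and an example. The commutator result for the hyperfinite factor is proved in the appendix.

## 2. Preliminaries

**2.1. States.** We write $x_u=x_{u(1)}\cdots x_{u(n)}$ for monomials in $\mathbb C\langle x_1,\dots,x_d\rangle$, and $(v,w)$ for the concatenation of multi-indices. All states $\varphi$ are assumed to have bounded self-adjoint GNS operators $\mathbf X=(X_1,\dots,X_d)$. These generate a von Neumann algebra $W^*(\varphi)$ on a space $H$ with cyclic vector $\Omega$. The state is *pure* if $W^*(\varphi)=B(H)$. Two states are *disjoint* if their GNS representations have no non-zero intertwiner.

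From now on $\varphi$ is a *factor trace*: it is tracial, and $\mathcal M=W^*(\varphi)$ is a factor other than $\mathbb C$. Thus $d\geq2$, $H=L^2(\mathcal M,\tau)$ and $\Omega=1$. The commutant $\mathcal M'$ consists of the right multiplications $\rho(m)$. Let $\mathcal A$ be the unital algebra generated by $\mathbf X$.

**2.2. Hilbert–Schmidt operators.** For $a,b\in H$, let $a\otimes b$ be the operator $v\mapsto\tau(bv)a$. In particular $P=1\otimes1$ is the projection onto $\mathbb C\Omega$. This identifies the Hilbert–Schmidt class with $L^2(\mathcal N,\tilde\tau)$, where $\mathcal N=\mathcal M\bar\otimes\mathcal M^{op}$ and $\tilde\tau=\tau\otimes\tau$. Writing $\#$ for the product of $\mathcal N$, we have
$$xKy=(x\otimes y)\#K,\qquad \rho(m)K\rho(n)=K\#(m\otimes n). \tag{2}$$

**2.3. Boolean powers.** The Boolean cumulants $\eta[x_u]$ are defined by expanding $\varphi[x_u]$ as the sum, over interval partitions, of the products of the cumulants of the blocks. For $t>0$, the functional $\varphi^{\uplus t}$ has cumulants $t\eta$. The Boolean Appell polynomials satisfy $A_\emptyset=1$ and, by [Ans09, Proposition 2],
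$$A_u=x_u-\sum_{u=(v,w),\,w\ne\emptyset}x_v\,\eta[x_w],\qquad x_u=\sum_{u=(v,w)}A_v\,\varphi[x_w]. \tag{3}$$
So $x_iA_u=A_{(i,u)}+\eta[x_ix_u]$, and the Appell polynomials of $\varphi^{\uplus t}$ are $A^{(t)}_u=(1-t)x_u+tA_u$.

The next lemma is a coordinate-free form of the operator model in [Ans09].

**Lemma 1.** *Let $D_t=\sqrt t\,P+P^\perp$ and $X_i^{(t)}=D_tX_iD_t$. Then $(H,\Omega,\mathbf X^{(t)})$ is the GNS representation of $\varphi^{\uplus t}$, and*
$$A_u^{(t)}(\mathbf X^{(t)})\Omega=\sqrt t\,A_u(\mathbf X)\Omega\in\Omega^\perp\qquad(u\ne\emptyset). \tag{4}$$

*Proof.* For any tuple $\mathbf Z$ in the vector state $\Omega$, inserting $1=P+P^\perp$ between the letters of a moment gives
$$\eta[x_u]=\langle Z_{u(1)}P^\perp Z_{u(2)}\cdots P^\perp Z_{u(n)}\Omega,\Omega\rangle .$$
The recursion then gives $A_u(\mathbf Z)\Omega=P^\perp Z_{u(1)}\cdots P^\perp Z_{u(n)}\Omega$. Replacing $\mathbf X$ by $\mathbf X^{(t)}$ multiplies the first expression by $t$ and the second by $\sqrt t$. Cyclicity of $\Omega$ follows from (4). ∎

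**2.4. $L^2$-rigidity.** Let $\delta:\mathcal A\to L^2(\mathcal N)$ be a derivation which is closable on $H$ and *real*, meaning that $\delta(x^*)$ is the operator adjoint of $\delta(x)$. Put $\psi_\alpha=\alpha(\alpha+\delta^*\bar\delta)^{-1}$. If $\mathcal M$ is $L^2$-rigid in the sense of Peterson [Pet09], then by definition
$$\lim_{\alpha\to\infty}\ \sup_{\|x\|\le1}\|x-\psi_\alpha(x)\|_2=0. \tag{5}$$
By [Pet09], II$_1$ factors with property (T) are $L^2$-rigid, as are non-amenable II$_1$ factors which are non-prime or have property $\Gamma$.

## 3. Purity of Boolean powers

**Theorem 1.** *Let $\varphi$ be a factor trace satisfying at least one of the following conditions.*

(a) *$\mathcal M$ is amenable.*

(b) *$\mathcal M$ is $L^2$-rigid.*

(c) *The distributions of $X_1,\dots,X_d$ and of $\sum_iX_i^2$ are singular with respect to Lebesgue measure.*

(d) *$\mathcal A$ is the group algebra of a one-ended icc group, with its canonical trace.*

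*Then $\varphi^{\uplus t}$ is pure for every positive $t\ne1$, and the states $\varphi^{\uplus t}$, $t>0$, are pairwise disjoint.*

*In particular, this holds for every finite self-adjoint generating tuple of a II$_1$ factor which is non-prime, or has property $\Gamma$ or property (T).*

**3.1. Intertwiners.** Let $\mathcal E$ be the $*$-algebra of those $B\in B(H)$ for which all $[B,X_i]$ have finite rank. It contains $\mathcal M'$.

**Definition 1.** A self-adjoint $y\in\mathcal A$ is *balanced* if $\operatorname{Tr}[B,y]=0$ for all $B\in\mathcal E$.

**Proposition 1.** *Let $\varphi$ be a factor trace and $Y=\sum_iX_i^2$. If $X_1,\dots,X_d,Y,Y^2$ are balanced, then the conclusions of Theorem 1 hold.*

*Proof.* Suppose $WX_i^{(t)}=X_i^{(s)}W$ for all $i$, where $t\neq1$. We must show that $W=0$ if $s\ne t$, and that $W$ is scalar if $s=t$. Put
$$V=D_s^{-1}WD_t^{-1},\qquad B=D_s^2V,\qquad B'=VD_t^2 .$$
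Then $B'X_i=X_iB$. Therefore $[B,X_i]=CX_i$, where
$$C=B-B'=(s-1)PV-(t-1)VP=1\otimes b-a\otimes1,$$
with $a=(t-1)V\Omega$ and $b=(s-1)(V^*\Omega)^*$. In particular $B\in\mathcal E$.

For a monomial $x_u$, let $z$ be the sum of its cyclic rotations $X_wX_v$, over $u=(v,w)$ with $w\neq\emptyset$. By the Leibniz rule, for $m\in\mathcal M$,
$$\operatorname{Tr}[\rho(m)B,X_u]=\operatorname{Tr}(\rho(m)zC)=\tau\big((bz-za)m\big).$$
Let $\Phi(v)=\sum_iX_ivX_i$, a self-adjoint operator on $H$. The cyclic sums corresponding to $X_i$, $Y$, $Y^2$ are $X_i$, $2Y$, $2Y^2+2\Phi(Y)$. So the hypothesis gives
$$za=bz\qquad\text{for } z=X_i,\quad z=Y,\quad z=Y^2+\Phi(Y). \tag{6}$$

Set $g=b-a$. The first relation in (6) implies that
$$\Phi(v)a-b\Phi(v)=\Phi(vb-av)\qquad(v\in\mathcal M).$$
Taking $v=1$ and using the second relation, we get $\Phi(g)=0$. The second relation also gives $Yb-aY=Yg+gY$ and $Y^2a-bY^2=YgY$. The third relation thus reads
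$$YgY+\Phi(Yg+gY)=0.$$
Take the inner product with $g$. Since $\Phi(g)=0$, we obtain $\|Y^{1/2}gY^{1/2}\|_2=0$. The kernel projection of $Y$ is annihilated by every $X_i$, so it is central, and hence zero. Therefore $g=0$.

Now $a=b$ commutes with all $X_i$, so it is a scalar. Hence $C=0$ and $B=B'\in\mathcal M'$. Since $t\ne1$, we have $B'\Omega=tV\Omega\in\mathbb C\Omega$, and so $B'$ is a scalar $\lambda$. Then $W=\lambda D_sD_t^{-1}$ and $\lambda=B=\lambda D_s^2D_t^{-2}$. Either $\lambda=0$, or $s=t$ and $W=\lambda$. ∎

**3.2. Traces of commutators.** Call $B\in\mathcal E$ *smooth* if $B^*=-B$ and the derivation $\delta=[B,\cdot]$ maps $\mathcal A$ into the algebraic tensor product $\mathcal M\odot\mathcal M^{op}$.

It suffices to test Definition 1 on smooth operators. Indeed, the commutators $[B,X_i]$ involve finitely many tensors $a_l\otimes b_l$. Choose projections $p_n\to1$ strongly in $\mathcal M$ such that all $a_lp_n$ and $p_nb_l$ are bounded. By (2), $B_n=\rho(p_n)B\rho(p_n)$ is a linear combination of two smooth operators, and $\operatorname{Tr}[B_n,y]\to\operatorname{Tr}[B,y]$.

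For self-adjoint $y\in\mathcal A$, denote its spectral projections by $e_S$. Let $\Pi_\varepsilon\in\mathcal N$ be the spectral projection of $y\otimes1-1\otimes y$ for $[-\varepsilon,\varepsilon]$. Part (a) below is a classical fact of perturbation theory.

**Lemma 2.** *Let $B\in\mathcal E$, let $K=[B,y]$ have rank $r$, and let $S\subset\mathbb R$ be Borel.*

(a) *If $S$ is Lebesgue null, then $\operatorname{Tr}(Ke_S)=0$.*

(b) $|\operatorname{Tr}(Ke_S)|^2\le r\,(2\|y\|/\varepsilon+1)\,\|\Pi_\varepsilon\#(Ke_S)\|_2^2$.

*Proof.* If $S$ lies in an interval $I$ with midpoint $\lambda$, then $e_SKe_S=[e_SBe_S,(y-\lambda)e_S]$. So $|\operatorname{Tr}(Ke_S)|\le r\|B\|\,|I|$. Covering a null set by disjoint intervals of small total length proves (a).

For (b), partition $[-\|y\|,\|y\|]$ into at most $2\|y\|/\varepsilon+1$ intervals $I$ of length at most $\varepsilon$. Then
$$|\operatorname{Tr}(Ke_S)|\le\sqrt r\sum_I\|e_IKe_Se_I\|_2 .$$
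Apply the Cauchy–Schwarz inequality and use $\sum_Ie_I\otimes e_I\le\Pi_\varepsilon$. ∎

**Proposition 2.** *If $\mathcal M$ is $L^2$-rigid, every self-adjoint $y\in\mathcal A$ is balanced.*

*Proof.* Let $B$ be smooth, so that $\delta$ is real. For $a,b\in\mathcal M$ and $x\in\mathcal A$,
$$|\langle\delta(x),a\otimes b\rangle|=|\langle[B,x]b^*,a\rangle|\le2\|B\|\,\|a\|\,\|b\|\,\|x\|_2. \tag{7}$$
Thus $\delta$ is closable. Let $K=\delta(y)$ and $w_s=e^{isy}$. Summing the exponential series shows that $w_s$ is in the domain of $\bar\delta$, with
$$T_s:=\bar\delta(w_s)=i\int_0^sw_rKw_{s-r}\,dr .$$
By (7), $T_s$ is in the domain of $\delta^*$, and $\|\delta^*T_s\|_2\le cs$ with $c$ independent of $s>0$. Also $\|\bar\delta\psi_\alpha\|\le\sqrt\alpha$. Splitting $w_s$ as $(w_s-\psi_\alpha w_s)+\psi_\alpha w_s$, we get
$$\|T_s\|_2^2\le cs\,\|w_s-\psi_\alpha w_s\|_2+\sqrt\alpha\,\|T_s\|_2 .$$
Hence $\|T_s\|_2^2\le2cs\|w_s-\psi_\alpha w_s\|_2+\alpha$. By (5), $\|T_s\|_2^2=o(s)$ as $s\to\infty$.

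On the other hand, $T_s=k_s(y\otimes1,1\otimes y)\#K$, where
$$k_s(\lambda,\lambda')=\frac{e^{is\lambda}-e^{is\lambda'}}{\lambda-\lambda'} .$$
Since $|k_s|\ge s/2$ for $|\lambda-\lambda'|\le1/s$, we have $\|\Pi_{1/s}\#K\|_2^2=o(1/s)$. Lemma 2(b) gives $\operatorname{Tr}K=0$. ∎

**Proposition 3.** *Under condition* (d) *of Theorem 1, every self-adjoint $y\in\mathcal A$ is balanced.*

*Proof.* Identify the group $G$ with the standard basis of $H=\ell^2(G)$. Let $B\in\mathcal E$, and put $f_h(k)=\langle Bk,kh\rangle$ for $h,k\in G$. For a generator $s$, the operator $s^{-1}Bs-B$ has finite rank, so $\sum_k|f_h(sk)-f_h(k)|<\infty$.

Outside a large finite subset of the Cayley graph, the total variation of $f_h$ along edges is therefore arbitrarily small. As $G$ has one end, one component of the complement contains all but finitely many vertices. It follows that $f_h$ has a limit at infinity.

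For $g\in G$,
$$\operatorname{Tr}[B,g]=\sum_k\big(f_{h(k)}(gk)-f_{h(k)}(k)\big),\qquad h(k)=k^{-1}g^{-1}k .$$
The series converges absolutely, and $h(k)$ is constant on each orbit $\langle g\rangle k$. On each orbit, finite or infinite, the sum telescopes to zero. ∎

*Proof of Theorem 1.* We check the hypothesis of Proposition 1. Cases (b) and (d) are Propositions 2 and 3. In case (c), $Y^2$ also has singular distribution, and Lemma 2(a) applies. This includes matrix algebras. The rest of case (a) is Theorem 3 in the appendix. The last assertion follows from (a), (b) and Section 2.4. ∎

## 4. Boolean Appell polynomials and the summand $\mathcal M$

**4.1. A dichotomy.** Consider the graph of the Appell map $x_u\mapsto A_u$,
$$\mathcal V=\operatorname{span}\{(X_u\Omega,\ A_u(\mathbf X)\Omega):|u|\ge0\}\subset H\oplus H .$$

**Theorem 2.** *Let $\varphi$ be a factor trace.*

(a) *If $\mathcal V$ is dense, then $\varphi^{\uplus t}$ is disjoint from $\varphi$ for every $t\neq1$.*

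(b) *Otherwise, for every $t>0$ the assignment $X_i^{(t)}\mapsto X_i$ extends to a normal homomorphism of $W^*(\varphi^{\uplus t})$ onto $\mathcal M$. Thus $\mathcal M$ is a direct summand of $W^*(\varphi^{\uplus t})$.*

*Proof.* Let $t\ne1$. By (4), the invertible operator
$$(v,w)\mapsto\big((1-t)v+tw,\ (P+\sqrt tP^\perp)w\big)$$
sends $(X_u\Omega,A_u(\mathbf X)\Omega)$ to $A_u^{(t)}(\mathbf X\oplus\mathbf X^{(t)})(\Omega,\Omega)$. So $\mathcal V$ is dense if and only if $(\Omega,\Omega)$ is cyclic for $\mathbf X\oplus\mathbf X^{(t)}$. We claim that this is equivalent to disjointness.

If the states are disjoint, the projection onto the cyclic subspace is block diagonal. Each block commutes with its representation and fixes $\Omega$, so it equals $1$.

Conversely, suppose $WX_i^{(t)}=X_iW$ with $W\ne0$. Then $W\Omega\ne0$, so there is $m\in\mathcal M$ for which $n=(W\Omega)m$ is bounded and non-zero. For every polynomial $p$,
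$$\rho(m)Wp(\mathbf X^{(t)})\Omega=p(\mathbf X)n=\rho(n)p(\mathbf X)\Omega .$$
The non-zero operator $(v,w)\mapsto\rho(n)v-\rho(m)Ww$ thus vanishes on the cyclic subspace. This proves the claim, and with it (a).

In case (b), a non-zero subrepresentation of $\mathbf X^{(t)}$ is equivalent to a subrepresentation of $\mathbf X$. Since $\mathcal M$ is a factor, the latter generates an isomorphic copy of $\mathcal M$. Restriction gives the required homomorphism. ∎

In particular, $\mathcal V$ is dense under each hypothesis of Theorem 1. For the other alternative, let $\partial_i$ be the free difference quotients. The free Fisher information [Voi98] is finite if there are $\xi_i\in H$ with $\tau(p(\mathbf X)\xi_i)=(\varphi\otimes\varphi)[\partial_ip]$ for all polynomials $p$.

**Corollary 1.** *If a factor trace $\varphi$ has finite free Fisher information, then $\mathcal M$ is a direct summand of $W^*(\varphi^{\uplus t})$ for all $t>0$.*

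*Proof.* Let $\zeta=\sum_iX_i\xi_i-(d-1)$. Expanding $\partial_i(x_ux_i)$ and using the trace property gives
$$\tau(X_u\zeta)=\sum_{u=(v,w)}\varphi[x_v]\,\varphi[x_w].$$
By the second formula in (3) and induction, $\tau(A_u(\mathbf X)\zeta)=\tau(X_u)$ for all $u$. So the functional $(v,w)\mapsto\tau(v)-\tau(w\zeta)$ vanishes on $\mathcal V$. ∎

**4.2. Free products.** Density of $\mathcal V$ does not by itself imply purity.

**Example 1.** Let $\mathcal M=\mathcal B*\mathcal C$ be a tracial free product which is a factor. Suppose $\mathcal B$ is generated by a positive invertible non-scalar $Z$, and $\mathcal C$ by self-adjoint $V_2,\dots,V_d$. Put $V_1=1$ and $X_j=Z^{1/2}V_jZ^{1/2}$. We claim that no Boolean power of $\varphi$ is pure.

Splitting off a final letter from $\mathcal B$ in reduced words gives $H=\mathcal K\otimes H_0$, where $H_0=L^2(\mathcal B)\subset H$. Operators $1\otimes U_0$ commute with $\mathcal C$, are reduced by $H_0$, and commute with $\mathcal B$ on $H_0^\perp$. Let $W_0$ be the non-scalar operator $X_1^{(t)}|_{H_0}$, and put
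$$U_0=Z^{1/2}D_tW_0D_t^{-1}Z^{-1/2}=Z^{-1/2}D_t^{-1}W_0D_tZ^{1/2},\qquad U=1\otimes U_0 .$$
Let $W$ equal $W_0$ on $H_0$ and $U$ on $H_0^\perp$. Then
$$D_t^{-1}WD_tX_j=Z^{1/2}UV_jZ^{1/2}=Z^{1/2}V_jUZ^{1/2}=X_jD_tWD_t^{-1}.$$
So $W$ commutes with $\mathbf X^{(t)}$, which proves the claim.

Now suppose that $Z$ has finite spectrum and $t\ne1$. By (1), the distributions of $x_1$ under $\varphi$ and $\varphi^{\uplus t}$ have disjoint finite supports. Applying a polynomial in $x_1$ to $(\Omega,\Omega)$ therefore gives $(\Omega,0)$. So $(\Omega,\Omega)$ is cyclic, and $\mathcal V$ is dense.

## Appendix A. Commutators in the hyperfinite factor

**Theorem 3.** *If $\mathcal M$ is an amenable II$_1$ factor, every self-adjoint $y\in\mathcal A$ is balanced.*

Fix a smooth $B$ and let $\delta=[B,\cdot]$. Let $\mathcal U$ be the algebra of operators affiliated with $\mathcal N$. It is a complete topological $*$-algebra for convergence in measure [Nel74]. In Sections A.1 and A.3 we omit $\#$: products, adjoints, norms and supports of elements of $\mathcal N$ and $\mathcal U$ refer to those algebras. We write $x\cdot\xi\cdot x'=(x\otimes x')\xi$ and $\operatorname{ad}\xi(x)=x\cdot\xi-\xi\cdot x$.

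Theorem 3 follows by combining Propositions 4 and 5 below.

**A.1. Derivations which are inner in measure.**

**Proposition 4.** *Let $\mathcal M$ be any II$_1$ factor. If $\delta=\operatorname{ad}\xi$ on $\mathcal A$ for some $\xi\in\mathcal U$, then $\operatorname{Tr}\delta(y)=0$ for all self-adjoint $y\in\mathcal A$.*

*Proof.* Suppose that $K=\delta(y)$ has $\operatorname{Tr}K\ne0$, and let $\mu$ be the distribution of $y$. As $\kappa\to\infty$, the sets
$$S=\{\lambda:\mu[\lambda-r,\lambda+r]\le\kappa r\text{ for all }r>0\}$$
increase to a set of full Lebesgue measure. By Lemma 2(a), we can fix $\kappa$ so that $\operatorname{Tr}(K\cdot e)\ne0$, where $e=e_S$. The measure $\mu|_S$ has no atoms. For $v\in\mathcal M_+$ and any spectral projection $g\le e$ of $y$, Fubini's theorem gives
$$\tilde\tau((v\otimes e)\Pi_r)\le2\kappa r\,\tau(v),\qquad\tilde\tau((g\otimes1)\Pi_r)\le\kappa r\,\tau(g). \tag{8}$$

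For $\varepsilon\le1$, put $Z=(1\otimes e)\Pi_\varepsilon K$. Its support has trace at most $2\kappa\varepsilon$, and $\|Z\|\le\|K\|$. By Lemma 2(b), $\|Z\|_2^2\ge c_0\varepsilon$ with $c_0>0$ independent of $\varepsilon$. Let $c_1^2=c_0/(4\kappa)$, and let $f$ be the spectral projection of $|Z|$ for $[c_1,\infty)$. Then
$$\tilde\tau(f)\ge c_0\varepsilon/(2\|K\|^2). \tag{9}$$
We will obtain an incompatible upper bound.

Fix a large $n$ and a spectral projection $g\le e$ of trace $1/n$. As $\mathcal M$ is a factor, there are partial isometries $v_1,\dots,v_n$ with $v_kv_k^*=g$ and $\sum v_k^*v_k=1$. By Kaplansky's theorem, choose contractions $x_k\in\mathcal A$ such that $h=\sum v_k^*x_k$ satisfies $\|1-h\|_2^2\le1/n$. Note that $\|h\|\le\sqrt n$.

Put $L=12\sqrt n\,\|K\|/c_1$ and $\Pi=\Pi_{L\varepsilon}$. Let $f'$ be the spectral projection of $|((1-h)\otimes e)\Pi|$ for $(1/4,\infty)$. By (8),
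$$\tilde\tau(f')\le32\kappa L\varepsilon/n,\qquad\tilde\tau((g\otimes1)\Pi)\le\kappa L\varepsilon/n .$$
We claim that $\tilde\tau(f)\le33\kappa L\varepsilon/n$ for all small $\varepsilon$. Since $L/n\to0$, this contradicts (9).

If the claimed inequality fails, comparing traces of supports gives a non-zero projection $q\le f$ such that $\zeta=\xi q$ satisfies
$$(g\otimes1)\Pi\zeta=0,\qquad f'(1\otimes e)\zeta=0 .$$
Shrinking $q$, we may assume $\zeta$ is bounded. Put $\beta=\|\zeta\cdot e\|_2$. Since $Kq=(y\otimes1-1\otimes y)\zeta$,
$$0<c_1\|q\|_2\le\|Zq\|_2\le\varepsilon\beta,\qquad\|(1-\Pi)\zeta\|_2\le\frac{\|Kq\|_2}{L\varepsilon}\le\frac\beta{12\sqrt n}.$$
It follows that
$$\|g\cdot\zeta\|_2\le\frac\beta{12\sqrt n},\qquad\|(1-h)\cdot\zeta\cdot e\|_2\le\frac\beta4+\frac{(1+\sqrt n)\beta}{12\sqrt n}\le\frac{5\beta}{12}.$$
Finally,
$$h\cdot\zeta=\sum_kv_k^*\cdot\zeta\cdot x_k+\sum_kv_k^*\cdot(\delta(x_k)q).$$
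The terms of the first sum are orthogonal, so that sum has norm at most $\sqrt n\|g\cdot\zeta\|_2\le\beta/12$. The second has norm at most $\varepsilon\beta c_1^{-1}\sum_k\|\delta(x_k)\|$. Altogether $\beta\le(1/2+O(\varepsilon))\beta$ for fixed $n$, which is impossible for small $\varepsilon$. ∎

**A.2. Approximate dual systems.** For $E_{kj}=0$, the next lemma is the non-amenability of tuples with a dual system; see [Voi98, Dab10]. The device of absorbing the errors by a semicircular perturbation comes from [Shl04].

**Lemma 3.** *Let $Q$ be a separable amenable II$_1$ factor, $x_1,x_2\in Q$ self-adjoint, and $T_1,T_2\in B(L^2Q)$. Suppose $[T_k,x_j]=\delta_{jk}P+E_{kj}$ with $E_{kj}\in Q\bar\otimes Q^{op}$. Then $\max\|E_{kj}\|_2\ge1/12$.*

*Proof.* Let $\tilde Q$ be the free product of $Q$ with the algebra of two free standard semicircular elements $S_1,S_2$. In the Fock model [Shl99], $L^2\tilde Q$ is the direct sum of the spaces $(L^2Q)^{\otimes(n+1)}$ indexed by words $(j_1,\dots,j_n)$ in $\{1,2\}$, $n\geq0$. Write elementary tensors as $h_0s_{j_1}h_1\cdots s_{j_n}h_n$. The algebra $Q$ acts on the left on $h_0$ and on the right on $h_n$. Also $S_j=\ell_j+\ell_j^*$, where $\ell_jv=1s_jv$.

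Let $\tilde T_k$ act as $T_k$ on the last leg. It commutes with $S_j$, and $[\tilde T_k,x_j]$ is $[T_k,x_j]$ extended by zero off $L^2Q$. Define $R_k$ to be zero on $L^2Q$, and
$$R_k(vs_jh)=\rho(E_{kj}h)v .$$
For an orthonormal basis $(h_l)$ of $L^2Q$, this is the row operator with entries $\rho(E_{kj}h_l)$. The sum
$$g_k=\sum_{j,l}(E_{kj}h_l)^*(E_{kj}h_l)$$
is bounded, being the image under $\mathrm{id}\otimes\tau$ of $\sum_j|E_{kj}|^2\in Q\bar\otimes Q^{op}$. Thus $R_k$ is bounded, $R_kR_k^*=\rho(g_k)$, and $\tau(g_k)=\sum_j\|E_{kj}\|_2^2$. From the definition, $R_k$ commutes with $Q$, and $[R_k,S_j]$ is $E_{kj}$ extended by zero.

For $\sigma>0$, put $y_j=x_j+\sigma S_j$. Then $[\tilde T_k-\sigma^{-1}R_k,y_j]=\delta_{jk}P$. Let $N=W^*(y_1,y_2)$. Compress $\tilde T_k-\sigma^{-1}R_k$ to $L^2N$ and conjugate by $v\mapsto v^*$. The resulting operators $Z_k$ satisfy
$$[Z_k,\rho(y_j)]=\delta_{jk}P,\qquad Z_kZ_k^*\le m_k:=2\|T_k\|^2+2\sigma^{-2}\mathbb E_N(g_k)\in N .$$
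Since $[P,y_j]=[P,\rho(y_j)]$, the operator $G=\sum_k[Z_k,y_k]-P$ commutes with both $\rho(y_j)$. So $G\in N$. Moreover
$$\tau(G)=\sum_k\langle[Z_k,\rho(y_k)]\Omega,\Omega\rangle-1=1.$$

Embedding the left $N$-module $L^2\tilde Q$ in $L^2N\otimes\ell^2$ gives a unital completely positive $N$-bimodular map $\Psi:B(L^2N)\to B(L^2\tilde Q)$. By amenability, there is a conditional expectation $B(L^2Q)\to Q$. Compression to $L^2Q$, followed by this expectation and by $\tau$, is a $Q$-central state $\omega$ on $B(L^2\tilde Q)$ which extends the trace of $\tilde Q$. Therefore
$$1\le\omega(\Psi(G+P))=\sigma\sum_k\omega([\Psi(Z_k),S_k])\le3\sigma\sum_k\tau(m_k)^{1/2}.$$
The last step uses Cauchy–Schwarz, $\Psi(Z_k)\Psi(Z_k)^*\le m_k$, $\tau(S_k^2)=1$ and $\|S_k\|=2$. Letting $\sigma\to0$ gives $1\le12\max\|E_{kj}\|_2$. ∎

**A.3. The graph in measure.** Now let $\mathcal M$ be an amenable II$_1$ factor. For $\xi\in\mathcal U$, let $\mathcal G_\xi$ be the closure of the graph of $\delta-\operatorname{ad}\xi$ in $\mathcal M\times\mathcal U$, with convergence in measure in both coordinates. It is an algebra for the product
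$$(x,\gamma)(x',\gamma')=(xx',\ x\cdot\gamma'+\gamma\cdot x').$$
Also, $(x,\gamma)\in\mathcal G_\xi$ if and only if $(x,\gamma-\operatorname{ad}\xi'(x))\in\mathcal G_{\xi+\xi'}$.

**Lemma 4.** *If $(0,\gamma)\in\mathcal G_0$, then $\gamma=0$.*

*Proof.* The space $\mathcal I$ of such $\gamma$ is closed. It is invariant under left multiplication by the dense subalgebra $\mathcal A\odot\mathcal A^{op}$, so it is a left ideal of $\mathcal U$. The map $(a\otimes b)^\sharp=b^*\otimes a^*$ extends to an antilinear automorphism of $\mathcal U$, and $\delta(x^*)=\delta(x)^\sharp$. Hence $\mathcal I^\sharp=\mathcal I$, and each $\sharp$-fixed element of $\mathcal I$ is a limit of $\delta(z)$ along self-adjoint $z\to0$.

Suppose $\mathcal I\ne0$. Then it contains a non-zero projection $q$. Approximate a small non-zero projection in $\|\cdot\|_2$ by a self-adjoint $z\in\mathcal A$. Applying a smooth non-negative function which is positive exactly on $(1/2,\infty)$, we get $F=f(z)\ne0$ whose support $p$ satisfies $2\tau(p)^2\le\tilde\tau(q)$. By $C^1$ approximation with polynomials,
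$$[B,F]=f^{[1]}(z\otimes1,1\otimes z)\,\delta(z)\in\mathcal N,$$
where $f^{[1]}$ is the divided difference.

Since $\mathcal N$ is a factor, there are $v_1,v_2\in\mathcal Nq$ with $v_jv_k^*=\delta_{jk}\,p\otimes p$. Write $v_j=a_j+ib_j$, where $a_j,b_j\in(p\otimes p)\mathcal I$ are bounded and $\sharp$-fixed. Over the corner of $\mathcal N$ by $p\otimes p$, consider the matrix
$$\big((a_j+\lambda b_j)v_k^*\big)_{jk}=1+(\lambda-i)(b_jv_k^*)_{jk}.$$
An element of a finite factor has at most countably many eigenvalues, so this matrix has trivial kernel for some real $\lambda$. Put $u_j=a_j+\lambda b_j$. Inverting this matrix and $F\otimes F$ as affiliated operators, we find $w_1,w_2\in\mathcal U$ with
$$(F\otimes F)u_jw_k=\delta_{jk}\,p\otimes p .$$

Take self-adjoint $z_j\in\mathcal A$ with $(z_j,\delta(z_j))\to(0,u_j)$, and put $x_j=Fz_jF\in p\mathcal Mp$. By the Leibniz rule, $[B,x_j]$ lies in $\mathcal N$ and tends to $(F\otimes F)u_j$ in measure. So given $\theta>0$, we can fix $z_1,z_2$ and a projection $q'$ of trace close to $1$ such that the $w_kq'$ are bounded and
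$$\|[B,x_j]w_kq'-\delta_{jk}\,p\otimes p\|_2<\theta .$$
The inequality persists when $w_kq'$ is replaced by a sufficiently good $L^2$ approximation $\sum_lm_{kl}\otimes n_{kl}\in\mathcal M\odot\mathcal M^{op}$. By (2), the bounded operators $T_k=\sum_l\rho(m_{kl})B\rho(n_{kl})$ then satisfy
$$\|[T_k,x_j]-\delta_{jk}\,p\otimes p\|_2<\theta .$$
Compress them to $L^2(p\mathcal Mp)$ and divide by $\tau(p)$. For $\theta<\tau(p)/12$, this contradicts Lemma 3 for $Q=p\mathcal Mp$. ∎

**Proposition 5.** *If $\mathcal M$ is an amenable II$_1$ factor, then $\delta=\operatorname{ad}\xi$ on $\mathcal A$ for some $\xi\in\mathcal U$.*

*Proof.* We construct increasing finite-dimensional abelian subalgebras $\mathcal D_n\subset\mathcal M$ and elements $\xi_n\in\mathcal U$, starting from $\mathcal D_0=\mathbb C$ and $\xi_0=0$. Write $\Delta_n=\sum p\otimes p$, summed over the minimal projections of $\mathcal D_n$. We require:

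(i) $\mathcal D_n\times\{0\}\subset\mathcal G_{\xi_n}$;

(ii) $\xi_n-\xi_{n-1}\in\Delta_{n-1}\mathcal U$;

(iii) $\mathcal D_n$ contains projections $r_j$ with sum $1$, such that $\tau(r_j)\le2/n$ and $\|X_i-\sum_jr_jX_ir_j\|_2\le1/n$ for all $i$.

Suppose stage $n-1$ is complete. Since $\mathcal M$ is hyperfinite [Con76], it has partitions of unity $r_1^0,\dots,r_n^0$ of equal traces which commute as nearly as we wish, in $\|\cdot\|_2$, with $\mathbf X$ and $\mathcal D_{n-1}$. Approximate $\sum_jjr_j^0$ by a self-adjoint $z\in\mathcal A$. Put $\tilde z=\sum pzp$, summed over the minimal projections of $\mathcal D_{n-1}$. Then $\tilde z$ is also close to $\sum_j jr_j^0$. Cut $\mathbb R$ at $3/2,\dots,n-1/2$. The corresponding spectral projections $r_j$ of $\tilde z$ commute with $\mathcal D_{n-1}$, and satisfy (iii) if the approximations are good enough. Adjoin them to obtain $\mathcal D_n$.

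By (i), $\mathcal G_{\xi_{n-1}}$ contains a pair $(\tilde z,\gamma)$ with $\gamma\in\Delta_{n-1}\mathcal U$. The operator $T=\tilde z\otimes1-1\otimes\tilde z$ commutes with $\Delta_{n-1}$. Let $q_0$ be its kernel projection, and put $\xi'=T^{-1}\gamma\in\Delta_{n-1}\mathcal U$, with the inverse taken to be zero on the kernel. For every polynomial $f$,
$$\big(f(\tilde z),\ \operatorname{ad}\xi'(f(\tilde z))+(f'(\tilde z)\otimes1)q_0\gamma\big)\in\mathcal G_{\xi_{n-1}} .$$
For an interval $I$, there are polynomials with $f\to1_I$ and $f'\to0$ in measure for the distribution of $\tilde z$. To get them, smooth $1_I$ on sets of small measure and approximate in $C^1$. Therefore $(r_j,\operatorname{ad}\xi'(r_j))\in\mathcal G_{\xi_{n-1}}$. Since $\operatorname{ad}\xi'$ vanishes on $\mathcal D_{n-1}$, the element $\xi_n=\xi_{n-1}+\xi'$ satisfies (i) and (ii).

The projections $\Delta_n$ decrease, and $\tilde\tau(\Delta_n)\le2/n$. So $\xi_n$ converges in measure to some $\xi$, with $\xi-\xi_n\in\Delta_n\mathcal U$. Consequently $\mathcal D_n\times\{0\}\subset\mathcal G_\xi$ for all $n$. Put $\gamma_i=\delta(X_i)-\operatorname{ad}\xi(X_i)$. For the projections in (iii),
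$$\Big(X_i-\sum_jr_jX_ir_j,\ \big(1-\sum_jr_j\otimes r_j\big)\gamma_i\Big)\in\mathcal G_\xi .$$
These pairs converge to $(0,\gamma_i)$, which thus lies in $\mathcal G_\xi$, and hence in $\mathcal G_0$. By Lemma 4, $\gamma_i=0$. ∎
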